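# Exact qubit–ebit tradeoffs for simulating erasure channels and two-outcome instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When entanglement is scarce and the sender need not retain the environment, the quantum reverse Shannon theorem gives the cost of simulating a channel only as a regularized formula. We evaluate this cost for two families of channels.

The first consists of classical channels that reveal one of two input symbols at random, and includes the erasure channels. For uniform or worst-case inputs we find all achievable rates of qubits, ebits and shared randomness. Classical communication can be included when the ebit rate is at least the sum of the two communication rates. The second family consists of two-outcome quantum instruments with one Kraus operator per outcome. For tensor-power sources that commute with the measurement, we find the complete region of all four resources.

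Both answers are classical optimizations over the posterior of a single bit. On product tensor-power sources, the qubit–ebit regions are additive with those of any other channel. Nevertheless the regularization cannot be dropped: for the erasure channel, no finite number of uses reaches the interior of the curved part of the boundary.

## I. Introduction

### A. Motivation

Given enough entanglement of the right kind, a channel can be simulated with communication equal to its entanglement-assisted capacity [1], [2]. With less entanglement, more communication is needed. The corresponding classical exchange, between bits and shared randomness, was determined by Cuff [3], extending Wyner [4]. Bennett, Devetak, Harrow, Shor and Winter plot it for the binary erasure channel [1, Fig. 5].

Their picture of the quantum exchange [1, Fig. 7] is only schematic. The formula behind it optimizes over all ways of dividing the environment of $n$ channel uses between the parties, as $n\to\infty$. They leave open whether this limit is needed. They also leave open which combinations of classical and quantum resources suffice, even for a classical channel. We know of no finite-dimensional channel for which a curved qubit–ebit boundary has been determined.

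We ask what happens to the erasure curves when the bits become qubits. Something must change. Alice can send one of two nonorthogonal states, and Bob can try to identify it unambiguously. His failures are erasures, at positions that were never agreed on and that Alice never learns. Thus quantum messages can do part of the work of shared randomness. The problem is to find how much, allowing arbitrary entangled block codes.

### B. Terminology

All systems are finite-dimensional, logarithms are base 2, and $h$ is the binary entropy. We use the resource notation of [1] and call nonnegative rates $(c,q,e,r)$ *achievable* if

$$c\,[c\to c]+q\,[q\to q]+e\,[qq]+r\,[cc]\ \ge\ \langle\mathcal N\rangle .$$

This means that for all $\epsilon,\delta>0$ and all large $n$, a one-way protocol simulates $\mathcal N^{\otimes n}$ to error $\epsilon$. It may use $n(c+\delta)$ cbits, $n(q+\delta)$ qubits, $n(e+\delta)$ ebits and $n(r+\delta)$ shared random bits (rbits). For $\langle\mathcal N\rangle$ the error is measured in diamond norm. For the relative resource $\langle\mathcal N:\rho\rangle$ it is the trace distance on a purification of $\rho^{\otimes n}$. All simulations are non-feedback.

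Let $\omega^{RB}$ be the result of applying $\mathcal N$ to a purification of $\rho$. A *splitting* of $\omega$ is a purification on $RE_ABE_B$. We write $W=BE_B$ for Bob's whole share. By [1, Theorem 3(b)], the pairs $(q,e)$ achievable with $c=r=0$ are the closure of those for which some splitting of some $\omega^{\otimes n}$ has

$$2q\ge \tfrac1n I(R^n;W),\qquad q+e\ge \tfrac1n H(W). \tag{1}$$

Each of our channels gives Bob a *herald* bit $K$, with $\Pr[K=1]=s\in(0,1)$. To each we attach a classical *companion* variable $T$.

- A **selection channel** has classical input $X=(X_0,X_1)\in\mathbb Z_{d_0}\times\mathbb Z_{d_1}$ and output $Y=(K,X_K)$, with $K$ independent of $X$. The companion lies in the same group: its coordinate $K$ is uniform and its other coordinate is zero. Taking $d_0=1$ and $d_1=d\ge2$ gives the $d$-ary erasure channel with survival probability $s$.
- A **two-outcome instrument** is $\mathcal N(\cdot)=\sum_{k=0,1}|k\rangle\langle k|\otimes M_k(\cdot)M_k^\dagger$, with both outputs going to Bob. We always assume that the source $\rho$ commutes with $M_0^\dagger M_0$, as the maximally mixed source does. In a common eigenbasis, the companion is defined by $\Pr[T=t,K=k]=\langle t|\rho M_k^\dagger M_k|t\rangle$.

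### C. Overview of results

In both families the parties should share a noisy version $U$ of the herald. This costs $I(K;U)$ classical bits, and leaves $H(T|U)$ qubits of quantum state to be delivered to Bob. For selection channels these qubits carry nonorthogonal signals. For instruments they carry the weakly measured input.

The main work is to show that nothing does better. It rests on an uncertainty relation for selection channels, and on the fact that quantum side information about one bit has an exact classical substitute.

## II. Statement of results

**Definition 1.** Let $\mathcal C$ be the set of pairs $(m,j)=(H(T|U),\,I(K;U))$, where $U$ is finite and $U-K-T$ is a Markov chain.

Let $\eta(\sigma)$ be the entropy of $T$ when $\Pr[K=1]$ is changed to $\sigma$ and $p(t|k)$ is kept fixed. If $\nu$ is the law of the posterior $\Pr[K=1|U]$, then

$$m=\int\eta\,d\nu,\qquad j=h(s)-\int h\,d\nu. \tag{2}$$

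By Carathéodory's theorem, every probability measure on $[0,1]$ with mean $s$ gives a point of $\mathcal C$, and four atoms suffice. Thus $\mathcal C$ is compact and convex. Its lower boundary is the conditional entropy bound of Witsenhausen and Wyner [5].

### A. Classical channels

**Theorem 2 (Selection channels).** Let $\mathcal N$ be a selection channel, with either arbitrary inputs or the uniform source.

(a) *Coding theorem:* The rates $(c,q,e,r)$ are achievable if some $(m,j)\in\mathcal C$ satisfies

$$q+e\ge m,\qquad c+2q\ge m,\qquad c+q+e+r\ge m+j. \tag{3}$$

(b) *Converse:* If they are achievable, then some $(m,j)\in\mathcal C$ satisfies (3) with its first inequality weakened to $c+q+e\ge m$.

(c) *Exact regions:* Condition (3) is necessary and sufficient whenever $c=0$, or $e\ge c+q$, or $q+e\ge H(T)$.

Part (c) follows from (a) and (b). In its second case $q+e\ge c+2q\ge m$, and in its third case we use $m\le H(T)$.

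**Corollary 3.** Put $\kappa=1-1/d$.

(a) *Erasure channels:* Here $\eta(\theta)=h(\kappa\theta)+\kappa\theta\log(d-1)$. In Theorem 2, $\mathcal C$ may be replaced by the curve

$$m(\theta)=\frac s\theta\,\eta(\theta),\qquad j(\theta)=h(s)-\frac s\theta\,h(\theta),\qquad s\le\theta\le1. \tag{4}$$

(b) *Their qubit–ebit tradeoff:* With $c=r=0$, the least qubit rate is $\eta(s)-e$ for $e\le\eta(s)/2$. The boundary then has a corner and continues along

$$(e,q)=\big(j(\theta)+\tfrac12m(\theta),\ \tfrac12m(\theta)\big).$$

It reaches $q=\frac s2\log d$ only at $e=h(s)+\frac s2\log d$, the entanglement cost of a feedback simulation.

(c) *One-out-of-two transfer:* If $d_0=d_1=d$, then $\mathcal C$ is the segment $m=\log d+\kappa\,(h(s)-j)$, $0\le j\le h(s)$.

*Remark:* For binary erasures, Cuff's classical region [3] consists of the rates with $c\ge s/\theta$ and $c+r\ge s/\theta+j(\theta)$ for some $\theta\in[s,1]$. If the cbits are replaced by qubits, the only change is that $s/\theta$ is multiplied by $h(\theta/2)$. The same change describes replacing the rbits by ebits, as long as $e\ge c$. This measures how far entanglement outperforms shared randomness for this channel. Table I gives an example.

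| $\theta$ | rbits $r$ | least cbits, given $r$ | least qubits, given $r$ | point $(e,q)$ of the qubit–ebit curve |
|---|---|---|---|---|
| 0.2 | 0 | 0.722 | 0.469 | (0.234, 0.234) |
| 0.4 | 0.236 | 0.485 | 0.361 | (0.417, 0.180) |
| 0.5 | 0.322 | 0.400 | 0.325 | (0.484, 0.162) |
| 0.8 | 0.541 | 0.250 | 0.243 | (0.663, 0.121) |
| 1 | 0.722 | 0.200 | 0.200 | (0.822, 0.100) |

*Table I. Costs of simulating the binary erasure channel with $s=0.2$.*

### B. Quantum channels

**Theorem 4 (Instruments).** Let $\mathcal N$ be a two-outcome instrument, and let $\rho$ commute with $M_0^\dagger M_0$. Then $(c,q,e,r)$ is achievable for $\langle\mathcal N:\rho\rangle$ if and only if some $(m,j)\in\mathcal C$ satisfies

$$\begin{aligned} q+e&\ge m, & c+2q&\ge H(\rho)+m,\\ c+q+e&\ge H(\rho), & c+q+e+r&\ge m+j. \end{aligned} \tag{5}$$

**Corollary 5.** Let $0<\gamma,p<1$. In Theorem 4, $\mathcal C$ may be replaced by the following curves.

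(a) *Amplitude damping with a heralded jump:* Let $M_0=\sqrt\gamma\,|0\rangle\langle1|$, $M_1=|0\rangle\langle0|+\sqrt{1-\gamma}\,|1\rangle\langle1|$ and $\rho=\mathrm{diag}(1-p,p)$. The curve is (4), with $s=1-p\gamma$ and $\eta(\theta)=h\big((1-p)\theta/s\big)$.

(b) *Weak measurement of a qubit:* Let $M_0^\dagger M_0=\mathrm{diag}(1-\gamma,\gamma)$ and $\rho=I/2$. The curve is $m=h(\gamma+w-2\gamma w)$, $j=1-h(w)$, for $0\le w\le\frac12$.

### C. Additivity and regularization

For $0<\theta<1$ define

$$\mu(\theta)=\frac{\log(1-\kappa\theta)}{\log(1-\theta)}.$$

**Theorem 6.**

(a) *Additivity:* Let $\langle\mathcal N:\rho\rangle$ be a selection channel with the uniform source, or an instrument as in Theorem 4. Let $\langle\mathcal M:\rho'\rangle$ be arbitrary. With $c=r=0$, the set of pairs $(q,e)$ achievable for $\langle\mathcal N\otimes\mathcal M:\rho\otimes\rho'\rangle$ is the Minkowski sum of the two separate sets.

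(b) *Regularization is necessary:* Consider the erasure channel with the uniform source. Let $s<\theta<1$ and $\mu=\mu(\theta)$. For every $n$,

$$\frac1n\inf\big[\mu H(W)+(1-\mu)I(R^n;W)\big]>m(\theta)+\mu\,j(\theta),$$

where the infimum is over splittings of $\omega^{\otimes n}$.

The right side in (b) equals $\mu(q+e)+2(1-\mu)q$ at the boundary point with parameter $\theta$. That point is therefore achievable, but lies outside the closed convex hull of the region (1) for each fixed $n$.

### D. Relation to other communication protocols

At $c=e=r=0$ the cost is the regularized entanglement of purification [1], [6], [7]. Chen and Winter [8] bounded it using a covering code, as we do for $U$, and gave numerical evidence that it needs regularization. Negari and Khanian [9] solved the one-copy problem for classical–quantum states with a binary classical part. Winter [10] gave a classical channel whose simulation is much cheaper with qubits.

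Our signals at $j=0$ come from the purification method of Barnum et al. [11]. For one use of oblivious transfer they were studied by Salvail, Schaffner and Sotáková [12]. Bob's measurement is a form of unambiguous discrimination of symmetric states [13]. The companion variable is the noise of a dual channel, in the spirit of Renes [14].

The cbit–rbit tradeoff for measurements with no quantum output is given in [15], and our instrument protocol adapts Cuff's likelihood encoder [3]. Tradeoffs among cbits, qubits and ebits are known for preparing pure states described to the sender [16]. The combinations of rates in (5) follow the pattern of the capacity regions in [17].

Lemma 9 is a short consequence of Frenkel's integral formula [18]. Heinävaara [19] proved a much more general commutative reduction for pairs of matrices. Removing one channel use at a time by a block-matrix inequality is a familiar route to additivity; see King [20] and Fang [21]. Here the inequality must control $I(X;W)$ and $H(W)$ together. The instrument converse follows the classical argument for source coding with a helper [22].

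## III. Simulation of classical channels

### A. Overview

Consider a binary erasure channel. Suppose Alice sends

$$\sqrt{1-s/2}\,|0\rangle+(-1)^x\sqrt{s/2}\,|1\rangle .$$

Bob can identify $x$ with probability $s$, and the signals compress to $h(s/2)$ qubits. If the parties first agree on some positions that will certainly be erased, the remaining positions need a larger survival probability $\theta$. This uses shared randomness and saves communication, and it produces the curve (4).

Two lemmas, valid for all channels, take care of the bookkeeping. They are proved in the appendix.

**Lemma 7.** Suppose $(c_0,q_0,e_0,r_0)$ is achievable. Then so is every nonnegative $(c,q,e,r)$ at which each of $q+e$, $c+2q$, $c+q+e$ and $c+q+e+r$ is at least as large.

**Lemma 8.** Suppose $(c,q,e,r)$ is achievable for $\langle\mathcal N:\rho\rangle$. For every $\delta>0$, some splitting of some $\omega^{\otimes n}$ satisfies

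1. $H(W)\le n(c+q+e+r+\delta)$;
2. $I(R^n;W)\le n(c+2q+\delta)$;
3. $H(R^n|E_A)\le n(q+e+\delta)$;
4. $I(X^n;W)$ and $I(R^n;Y^n)$ are both at most $n(c+q+e+\delta)$.

Here $X^n$ and $Y^n$ are the outcomes of measuring $R^n$ and $B^n$ in their standard bases.

### B. The protocol

We use two published results.

- *Soft covering* [3], [4]. Draw $\lceil2^{n(I(U;Z)+\delta)}\rceil$ words $u^n$ independently from $p(u^n)$. The average of $p(z^n|u^n)$ over these words approaches $p(z^n)$ in expected total variation distance.
- *Superdense coding of states* [23], [24]. Fix $\epsilon,\delta>0$ and let $D$ be large. Alice can prepare for Bob any pure state in $\mathbb C^D$ whose description she knows, to error $\epsilon$. This takes $(\frac12+\delta)\log D$ qubits, as many ebits, and no shared randomness.

*Proof of Theorem 2(a).* Fix $U$ attaining $(m,j)$, and define

$$|\psi_{u,x}\rangle=\sum_t\sqrt{p(t|u)}\,\exp\!\Big[2\pi i\Big(\frac{t_0x_0}{d_0}+\frac{t_1x_1}{d_1}\Big)\Big]|t\rangle .$$

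Given $u$, Bob measures with the Kraus operators $\sum_t\sqrt{p(k|t,u)}\,|t\rangle\langle t|$. Since $p(t|u)p(k|t,u)=p(k|u)p(t|k)$, he obtains $k$ with probability $p(k|u)$, independently of $x$. He is left with the Fourier transform of $|x_k\rangle$, from which he reads $x_k$.

Draw a codebook of words $u^n$ at rate $j+\delta$. The parties choose a word using their rbits. The set

$$\{t^n:\ p(t^n|u^n)\ge2^{-n(m+\delta)}\}$$

has at most $2^{n(m+\delta)}$ elements, and its expected conditional probability tends to one. Alice restricts $\bigotimes_i|\psi_{u_i,x_i}\rangle$ to this set, normalizes, and delivers the result by superdense coding. The truncation error does not depend on $x^n$.

By soft covering, Bob's string of heralds is close to i.i.d. Some codebook therefore gives vanishing error uniformly in $x^n$. Alice measures her input at the start, so this also bounds the diamond-norm error. Hence $(0,\frac m2,\frac m2,j)$ is achievable, and Lemma 7 gives (3). ∎

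### C. Quantum side information about one bit

**Lemma 9.** Consider the state

$$\sum_{k,t}p(t|k)\,|k,t\rangle\langle k,t|\otimes\alpha_k^F,$$

where $\alpha_k\ge0$, $\operatorname{tr}\alpha_0=1-s$ and $\operatorname{tr}\alpha_1=s$. There is a probability measure $\nu$ on $[0,1]$, with mean $s$, such that

$$\operatorname{tr}\big(\alpha_1-x(\alpha_0+\alpha_1)\big)_+=\int(\sigma-x)_+\,d\nu(\sigma)\qquad(x\in\mathbb R). \tag{6}$$

The pair $(H(T|F),I(K;F))$ is given by (2) with this $\nu$, and so belongs to $\mathcal C$.

*Proof.* The left side of (6) is convex in $x$. It equals $s-x$ for $x\le0$ and vanishes for $x\ge1$. Its second derivative is the required measure. Rescaling (6), and using $\operatorname{tr}A_+=\operatorname{tr}A+\operatorname{tr}(-A)_+$, we obtain for all real $a,b$

$$\operatorname{tr}(a\alpha_0+b\alpha_1)_+=\int\big(a(1-\sigma)+b\sigma\big)_+\,d\nu(\sigma). \tag{7}$$

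Frenkel's formula [18] states that, for positive semidefinite $A$ and $B$,

$$\operatorname{tr}A(\ln A-\ln B)=\operatorname{tr}(A-B)+\int_{-\infty}^{\infty}\frac{\operatorname{tr}\big((x-1)A-xB\big)_+}{|x|(x-1)^2}\,dx .$$

Now $I(T;F)=\sum_tp(t)D(A_t\|B)$, where

$$A_t=\frac{p(t|0)\alpha_0+p(t|1)\alpha_1}{p(t)},\qquad B=\alpha_0+\alpha_1.$$

Insert (7) in Frenkel's formula, exchange the nonnegative integrals, and apply the $1\times1$ case of the same formula. The effect is to replace $\alpha_0,\alpha_1$ by the densities $1-\sigma,\sigma$ with respect to $\nu$. Thus $I(T;F)=H(T)-\int\eta\,d\nu$. The special case $T=K$ gives $I(K;F)=h(s)-\int h\,d\nu$. ∎

### D. The converse

In this subsection $\omega$ comes from a selection channel with the uniform source. The key step says that Bob must learn as much about the input as Alice's systems leave undetermined about the companion.

**Lemma 10.** In any splitting of $\omega$, let $F=XE_A$ be Alice's side after $R$ has been measured. Let $\alpha_k$ be the subnormalized state of $F$ on the event $K=k$, and adjoin $T$ as in Lemma 9. Then

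$$I(X;W)\ge H(T|F).$$

*Proof.* For an unnormalized positive operator write $S(\alpha)=-\operatorname{tr}\alpha\log\alpha$. If $\alpha>0$ and $\beta\ge0$, then

$$S(\alpha+\beta)-S(\alpha)=-\int_0^1\operatorname{tr}\beta\log(\alpha+x\beta)\,dx-\frac{\operatorname{tr}\beta}{\ln2}.$$

The logarithm is operator monotone, so this difference is nonincreasing in $\alpha$. Telescoping and continuity give, for positive semidefinite operators,

$$\sum_{a=1}^dS(\alpha+\beta^{(a)})\ \ge\ S\Big(\alpha+\sum_a\beta^{(a)}\Big)+(d-1)S(\alpha). \tag{8}$$

Let $\beta_k$ be the subnormalized state of $RE_A$ on the event $K=k$, *before* $R$ is measured. Purity gives $H(W)=S(\beta_0+\beta_1)$.

Let $Z_k$ multiply $|x_0,x_1\rangle$ by $\exp(2\pi ix_k/d_k)$. On the event $K=k$, Bob holds a copy of $X_k$. Hence $\beta_k$ commutes with $Z_k$. Put

$$\beta_0^{(b)}=Z_1^b\beta_0Z_1^{-b},\qquad \beta_1^{(a)}=Z_0^a\beta_1Z_0^{-a},$$

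for $a\in\mathbb Z_{d_0}$ and $b\in\mathbb Z_{d_1}$. Conjugation by $Z_0^aZ_1^b$ takes $\beta_0+\beta_1$ to $\beta_0^{(b)}+\beta_1^{(a)}$. Averaging the phases performs the measurement, so

$$\sum_b\beta_0^{(b)}=d_1\alpha_0,\qquad \sum_a\beta_1^{(a)}=d_0\alpha_1.$$

Apply (8) first to the sum over $a$, and then to each sum over $b$:

$$\begin{aligned}
d_0d_1H(W)&=\sum_{a,b}S\big(\beta_0^{(b)}+\beta_1^{(a)}\big)\\
&\ge\sum_b\Big[S\big(\beta_0^{(b)}+d_0\alpha_1\big)+(d_0-1)S\big(\beta_0^{(b)}\big)\Big]\\
&\ge S(d_1\alpha_0+d_0\alpha_1)+(d_1-1)S(d_0\alpha_1)+(d_0-1)S(d_1\alpha_0).
\end{aligned}$$

By the definition of the companion, the last line equals

$$\sum_tS\big(d_0d_1[p(t|0)\alpha_0+p(t|1)\alpha_1]\big)=d_0d_1\big[H(TF)-\log d_0d_1\big].$$

Thus $H(W)\ge H(TF)-\log d_0d_1$. Given $X$, the state of $E_AW$ is pure, so

$$H(W|X)=H(E_A|X)=H(F)-\log d_0d_1.$$

Subtracting proves the lemma. ∎

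We can now remove one channel use from a splitting.

**Lemma 11.** Let $\omega'$ be any state on $R'B'$. Consider a splitting of $\omega\otimes\omega'$, and put $W'=B'E_B$. There are $(m,j)\in\mathcal C$ and an ensemble of splittings $\Psi_z$ of $\omega'$ such that

$$H(W)\ge m+j+\mathbb E_zH(W')_z, \tag{9}$$

$$I(XR';W)\ge m+\mathbb E_zI(R';W')_z. \tag{10}$$

Inequality (10) also holds if $R'$ is measured on both sides.

*Proof.* Measure $R$ and $B$, with outcome $z=(x,y)$. The remaining state $\Psi_z$ is pure. It is a splitting of $\omega'$, because $RB$ was independent of $R'B'$.

Put $A'=R'E_A$ and $F=XA'$. By Lemma 9,

$$(m,j)=(H(T|F),I(K;F))\in\mathcal C.$$

By Lemma 10, $I(X;W)\ge m$. Given $X$, the variables $Y$ and $K$ determine each other, and $K$ is independent of $X$. Therefore

$$H(W|X)=H(A'|X)=I(K;A'|X)+H(A'|XY)=j+\mathbb E_zH(W')_z.$$

Adding $I(X;W)$ gives (9). The chain rule and data processing give

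$$I(XR';W)=I(X;W)+I(R';W|X)\ge m+I(R';W'|XY).$$

This is (10), and the argument is unchanged if $R'$ has been measured. ∎

*Proof of Theorem 2(b).* A simulation for arbitrary inputs also works for the uniform source. Take the splitting supplied by Lemma 8 and apply Lemma 11 to its $n$ factors in turn. Since $\mathcal C$ is convex, the average $(m,j)$ of the resulting points lies in $\mathcal C$, and

$$H(W)\ge n(m+j),\qquad I(R^n;W)\ge I(X^n;W)\ge nm.$$

Items 1, 2 and 4 of Lemma 8 give the three required inequalities up to $\delta$. Let $\delta\to0$ and use compactness of $\mathcal C$. ∎

### E. Closed forms

**Lemma 12.** Suppose $\eta(\sigma)=h(\kappa\sigma)+\lambda\sigma$, with $0<\kappa<1$. Let $0<\theta<1$ and $\mu=\mu(\theta)$. Then

$$\eta(\sigma)-\mu h(\sigma)\ge\frac\sigma\theta\big[\eta(\theta)-\mu h(\theta)\big]\qquad(0\le\sigma\le1), \tag{11}$$

with equality only at $\sigma=0$ and $\sigma=\theta$. Moreover, each $(m,j)\in\mathcal C$ has $j=j(\theta)$ and $m\ge m(\theta)$ for some point of the curve (4), and this curve lies in $\mathcal C$.

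*Proof.* Differentiation gives

$$\Big(\frac{h(\sigma)}{\sigma}\Big)'=\frac{\log(1-\sigma)}{\sigma^2},\qquad \Big(\frac{\eta(\sigma)}{\sigma}\Big)'=\frac{\log(1-\kappa\sigma)}{\sigma^2}. \tag{12}$$

The ratio $\mu(\sigma)$ is the average of $\kappa(1-x)/(1-\kappa x)$ over $[0,\sigma]$, with weight $dx/(1-x)$. It is therefore strictly decreasing, and lies in $(0,\kappa)$. By (12), the derivative of $(\eta-\mu h)/\sigma$ has the sign of $\mu(\theta)-\mu(\sigma)$. This proves (11) and its equality conditions.

The point (4) comes from the measure with mass $s/\theta$ at $\theta$ and the rest at zero. As $\theta$ runs from $s$ to $1$, the value $j(\theta)$ increases from $0$ to $h(s)$. Given $(m,j)\in\mathcal C$, choose $\theta$ with $j(\theta)=j$. If $\theta<1$, integrating (11) against $\nu$ gives $m\ge m(\theta)$. If $\theta=1$, then $\nu$ is supported on $\{0,1\}$ and $m=m(1)$. ∎

*Proof of Corollary 3.* Part (a) is Lemma 12. For (b), Theorem 2 gives the least qubit rate as

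$$\min_\theta\max\big\{\tfrac12m(\theta),\ m(\theta)+j(\theta)-e\big\}.$$

By (12), $dm/dj=-\mu(\theta)\in(-1,0)$. The first entry thus strictly decreases with $\theta$, and the second strictly increases. The minimum is at $\theta=s$ when $e\le\eta(s)/2$. After that it is at their crossing, until $\theta=1$. The slope of the curved part is $-\mu/(2-\mu)>-1$, which accounts for the corner.

For (c), direct evaluation gives $\eta(\sigma)=\log d+\kappa h(\sigma)$. ∎

## IV. Simulation of quantum channels

### A. The protocol

The idea is to measure in two stages. Alice makes a coarse measurement with outcome $U$, which makes her input more compressible. Bob completes the measurement.

*Proof of the direct part of Theorem 4.* Fix $U$ attaining $(m,j)$. Define

$$|\phi\rangle=\sum_t\sqrt{p(t)}\,|t,t\rangle,\qquad |\phi_u\rangle=\sum_t\sqrt{p(t|u)}\,|t,t\rangle,\qquad |\chi_k\rangle=\frac{M_k|\phi\rangle}{\sqrt{p(k)}}.$$

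The target state is $\omega=\sum_kp(k)|k\rangle\langle k|\otimes|\chi_k\rangle\langle\chi_k|$.

Let $D_u=\sum_kp(u|k)M_k^\dagger M_k=\sum_tp(u|t)|t\rangle\langle t|$. The operators

$$M_{k|u}=\sqrt{p(u|k)}\,M_kD_u^{-1/2}$$

form an instrument on the support of $D_u$, which we complete arbitrarily elsewhere. They satisfy

$$M_{k|u}|\phi_u\rangle=\sqrt{p(k|u)}\,|\chi_k\rangle. \tag{13}$$

Draw a codebook $u^n(a,b)$. The message $a$ has rate $I(T;U)+\delta$, and the shared random string $b$ has rate $j-I(T;U)+\delta$.

First consider an ideal experiment, in which $(a,b)$ is uniform and the state $\bigotimes_i|\phi_{u_i(a,b)}\rangle$ is prepared. Alice compresses her half to $n(m+\delta)$ qubits, using the conditionally typical set of Section III-B. Bob decompresses and applies the instruments $\{M_{k|u_i}\}$. By (13) and soft covering for $K$, the expected distance of the output from $\omega^{\otimes n}$ tends to zero.

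Let $Q(a,t^n|b)$ be the classical distribution in this experiment. In the real protocol, Alice obtains $a$ by measuring her input with

$$L_{a|b}=\sum_{t^n}\sqrt{Q(a|t^n,b)}\,|t^n\rangle\langle t^n|.$$

She sends $a$, and both parties continue as above. For fixed $b$, compare the real vector $\sum_a|a\rangle L_{a|b}|\phi\rangle^{\otimes n}$ with the ideal vector $\sum_{a,t^n}\sqrt{Q(a,t^n|b)}\,|a\rangle|t^n,t^n\rangle$. Their inner product is

$$\sum_{t^n}\sqrt{p(t^n)Q(t^n|b)}.$$

Its expectation tends to one, by soft covering for $T$. Hence some codebook gives vanishing error.

Since $I(T;U)=H(\rho)-m$, we have achieved

$$(c_0,q_0,e_0,r_0)=\big(H(\rho)-m,\ m,\ 0,\ j+m-H(\rho)\big).$$

Lemma 7 gives (5). ∎

### B. The converse

**Lemma 13.** Lemma 11 holds when $\omega$ comes from an instrument as in Theorem 4, with (10) replaced by

$$I(RR';W)\ge H(\rho)+m+\mathbb E_zI(R';W')_z. \tag{14}$$

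*Proof.* Given the herald, $RB$ is pure. The splitting therefore has the form

$$\sum_k\sqrt{p(k)}\,|k\rangle|\chi_k\rangle|\Psi_k\rangle,$$

where each $\Psi_k$ is a splitting of $\omega'$. Take $z=k$ and $F=R'E_A$. By the commutation hypothesis, the $R$-marginal of $\chi_k$ is $\sum_tp(t|k)|t\rangle\langle t|$. Thus the state of $RF$ is that of $TF$ in Lemma 9, and $(m,j)=(H(T|F),I(K;F))\in\mathcal C$. Now

$$H(W)=H(TF)=m+j+H(F|K),$$

which is (9). Purity and strong subadditivity give

$$\begin{aligned} I(RR';W)&=H(R)+H(R')+H(T|F)+H(R'|E_A)\\ &\ge H(\rho)+m+H(R')+H(R'|E_AK). \end{aligned}$$

The last two terms sum to $\mathbb E_kI(R';W')_k$. ∎

*Proof of the converse in Theorem 4.* Apply Lemma 13 repeatedly to the splitting from Lemma 8. We obtain $(m,j)\in\mathcal C$ with

$$H(W)\ge n(m+j),\qquad I(R^n;W)=nH(\rho)+H(R^n|E_A)\ge n\big(H(\rho)+m\big).$$

Measuring Bob's entire output leaves $R^n$ pure, so $I(R^n;Y^n)=nH(\rho)$. The four items of Lemma 8 now give (5), on letting $\delta\to0$. ∎

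*Proof of Corollary 5.* In (a), $T=1$ whenever $K=0$, and $\Pr[T=0|K=1]=(1-p)/s$. Apply Lemma 12 with this value of $\kappa$ and $\lambda=0$.

In (b), $K$ is uniform and $K\to T$ is a binary symmetric channel. Wyner and Ziv [25] proved that $H(K|U)=h(w)$ implies $H(T|U)\ge h(\gamma+w-2\gamma w)$. Equality holds when $K\to U$ is also binary symmetric. ∎

### C. Additivity and regularization

*Proof of Theorem 6(a).* Separate simulations achieve the Minkowski sum. Conversely, apply Lemma 8 to the product channel. Remove the $n$ copies of $\mathcal N$ with Lemma 11 or Lemma 13, using $I(RR';W)\ge I(XR';W)$ in the first case.

The averaged point of $\mathcal C$ gives an achievable pair $(q_1,e_1)$ for $\mathcal N$. The remaining ensemble of splittings gives an achievable pair $(q_2,e_2)$ for $\mathcal M$, by (1) and time sharing. These satisfy

$$q+\delta\ge q_1+q_2,\qquad q+e+\delta\ge q_1+e_1+q_2+e_2.$$

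Spare qubits can distribute any missing ebits, so $(q+\delta,e)$ belongs to the Minkowski sum. That sum is closed, being a sum of closed subsets of the nonnegative quadrant. ∎

*Proof of Theorem 6(b).* We first show that the infimum is attained. Let $E$ be a minimal purifying system for $\omega^{\otimes n}$. A splitting is specified by a channel $E\to E_A$, and the objective is

$$\mu H(R^nE_A)+(1-\mu)\big[H(R^n)+H(R^n|E_A)\big].$$

This is concave in that channel. For any output dimension it is therefore minimized by an extreme channel, which has at most $\dim E$ Kraus operators [26]. The output of such a channel spans at most $(\dim E)^2$ dimensions. Compactness now gives attainment.

Iterating Lemma 11 shows that every splitting obeys

$$\mu H(W)+(1-\mu)I(R^n;W)\ \ge\ \sum_{i=1}^n\mathbb E(m_i+\mu j_i)+\mu\,\mathbb EH(E_B)_{z^n}.$$

By (11), each $m_i+\mu j_i$ is at least $m(\theta)+\mu j(\theta)$. If the claimed strict inequality failed, a minimizer would have two properties:

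1. Every final state $\Psi_{z^n}$ is a product across $E_A:E_B$.
2. Every measure $\nu$ occurring in the iteration is supported on $\{0,\theta\}$.

Consider the last step on any branch. The operators $\alpha_0,\alpha_1$ are block diagonal in $X_n$. By the first property, every block has rank one. By the second property and (6) at $x=\theta$,

$$(1-\theta)\alpha_1\le\theta\alpha_0.$$

Corresponding blocks are therefore proportional. Their traces are $s/d$ and $(1-s)/d$, so $\alpha_1=s(\alpha_0+\alpha_1)$. Equation (6) then makes $\nu$ the point mass at $s$. This contradicts $0<s<\theta$. ∎

## V. Conclusion

For the channels treated here, the limited-entanglement reverse Shannon problem reduces to a classical conditional entropy bound. Three facts produce the reduction:

1. Alice's side information about the herald is described by just two operators.
2. Two operators have a classical model with the same relevant entropies.
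3. For selection channels, an uncertainty relation turns Alice's ignorance of the companion into information that Bob must receive.

Several cases remain open. For selection channels, our bounds can differ when classical communication is plentiful and entanglement is scarce, and we have not treated nonuniform known sources. For instruments, we have not treated noncommuting or non-tensor-power sources, or more than two outcomes. All our converses assume vanishing error.

The quantum erasure channel is the most natural next example. It also has a binary herald, but its erased branch hands a quantum system to the environment, and we do not have a matching replacement for Lemma 10.

## Appendix

*Proof of Lemma 7.* Suppose first that $q\le q_0$. Teleport the missing $q_0-q$ qubits. The first two hypotheses ensure that at least $e_0$ ebits and $c_0$ cbits remain. Convert surplus ebits and cbits into rbits.

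The $2(q_0-q)$ teleportation bits are uniform. After Bob's correction they are independent of all other systems, so they too can serve as rbits. To use them, run $L$ blocks in succession and give each block the bits produced by its predecessor. The first block needs an extra overall rate $O(1/L)$, and the errors of the blocks add. The rate of rbits available is then

$$(c+q+e+r)-(c_0+q_0+e_0)\ge r_0.$$

Now suppose that $q>q_0$. Use $(e_0-e)_+$ spare qubits to distribute ebits, as the first hypothesis permits. Let $q'$ and $e'$ be the qubits and ebits still spare. Superdense coding and direct transmission convert them into $\min(2q',q'+e')$ cbits and $(e'-q')_+$ ebits.

If $e'>q'$, no ebits had to be distributed, and the second hypothesis gives $c+2q'\ge c_0$. Otherwise the third gives $c+q'+e'\ge c_0$. None of these conversions changes $c+q+e+r$, so the surplus supplies $r_0$ rbits. ∎

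*Proof of Lemma 8.* Take a protocol with error $\epsilon$, absorbing its small excess rates into $c,q,e,r$. Dilate all local operations to isometries. Let each party keep a copy of $v=(a,b)$, the classical message and the shared random string. The purified output is

$$\sum_v\sqrt{p_v}\,|v\rangle|v\rangle|\Theta_v\rangle,$$

with one copy of $v$ in $E_A$ and the other in $E_B$. Each $\Theta_v$ has Schmidt rank at most $2^{n(q+e)}$ across $R^nE_A:W$.

We check the four bounds on this state.

1. Its Schmidt rank is at most $2^{n(c+q+e+r)}$.
2. Bob's initial systems are independent of $R^n$. Each cbit increases their mutual information by at most one, and each qubit by at most two.
3. Conditioning on $v$ gives $H(R^n|E_A)\le\mathbb E_vH(R^nE_A)_v\le n(q+e)$.
4. We have $I(R^n;v)\le nc$. Given $v$, measuring either side of the pure state leaves mutual information at most its entanglement entropy, which is at most $n(q+e)$.

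The Schmidt-rank bound also shows that the marginals on $E_A$ and $E_B$ have rank $2^{O(n)}$, with a constant independent of $\epsilon$. We may thus take both spaces to have dimension $2^{O(n)}$, large enough to purify $\omega^{\otimes n}$.

Uhlmann's theorem gives an exact splitting on these spaces within trace distance $\sqrt{2\epsilon}$. By Fannes' inequality, each quantity above changes by $O(n\sqrt\epsilon)+O(1)$. Choose $\epsilon$ small and then $n$ large. ∎
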